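# Sharp speed limits for the step sizes of a relaxed extragradient method for stable general systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relaxed extragradient method of Zhang, Zhao and Dong, the weights may drift but the step sizes $\lambda,\mu$ are constant. We let the step sizes vary and consider stable problems, those whose target solution exists and depends continuously on $(\lambda,\mu)$. For step sizes that converge inside the admissible range, we find a necessary and sufficient condition for strong convergence on all stable problems under all admissible controls. For viscosity parameters $\alpha_n=(n+1)^{-a}$, $0<a\le1$, the step $\mu_n$ may move by $O(\alpha_n^{3/2})$ per iteration and the ratio $\lambda_n/\mu_n$ by $O(\alpha_n^2)$. Every monotone motion of strictly larger order fails on some problem. The counterexamples lie in $\ell^2$, have gradient operators, and are uniquely solvable for every admissible $(\lambda,\mu)$.

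*Mathematics Subject Classification:* 47H09, 47J25, 49J40.

*Keywords:* General system of variational inequalities, strict pseudo-contraction, variable step size, counterexample.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The metric projection $P_Cx$ is the only point of $C$ with
$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\quad\forall y\in C.\tag{1.1}$$
A mapping $S:C\to C$, with fixed point set $F(S)$, is a $\kappa$-strict pseudo-contraction, where $0\le\kappa<1$, when
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$
An operator $A:C\to H$ is $\alpha$-inverse-strongly monotone when $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

Fix $\alpha,\beta>0$, and let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly monotone. For $p=(\lambda,\mu)$ in $\mathcal P=(0,2\alpha)\times(0,2\beta)$, the general system of variational inequalities [5, 14] asks for $x^*,y^*\in C$ with
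$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.2}$$
Ceng, Wang and Yao [5] showed that the points $x^*$ form the fixed point set $\Omega_p$ of
$$G_p=P_C(I-\lambda A)P_C(I-\mu B).$$

Let $S_1,\dots,S_N$ be $\kappa$-strict pseudo-contractions, and let $f:C\to C$ be a contraction with coefficient $\rho<1$. Put $\Gamma_p=\Omega_p\cap\bigcap_iF(S_i)$. When $\Gamma_p\ne\emptyset$, let $\bar x(p)$ be the fixed point of $P_{\Gamma_p}f$, and let $\bar y(p)=P_C(I-\mu B)\bar x(p)$. Starting from $x_1\in C$, consider
$$\begin{cases}y_n=P_C(x_n-\mu_nBx_n),\qquad t_n=P_C(y_n-\lambda_nAy_n),\\ w_n=\delta_nt_n+(1-\delta_n)\sum_{i=1}^N\eta_i^{(n)}S_it_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nw_n.\end{cases}\tag{1.3}$$
We call the controls *admissible* if $\delta_n\ge\kappa$, $\sup_n\delta_n<1$, $\sum_i\eta_i^{(n)}=1$, $\inf_{i,n}\eta_i^{(n)}>0$, and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy

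(i) $\alpha_n+\beta_n+\gamma_n=1$;

(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

Zhang, Zhao and Dong [16] proved that $x_n\to\bar x(p)$ for admissible controls when $(\lambda_n,\mu_n)\equiv p$, $\Gamma_p\neq\emptyset$, $\rho<\frac12$, and the increments of $\delta_n$ and $\eta_i^{(n)}$ tend to zero. We ask how much of this freedom to drift can be given to $p_n=(\lambda_n,\mu_n)$.

For a single variational inequality, step sizes of bounded variation are allowed [8], and the solutions do not depend on the step. The solutions of (1.2) do depend on it. Treating $G_{p_n}-G_p$ as an error and using Xu's lemma [15] gives convergence when $|p_n-p|$ is summable or $o(\alpha_n)$. Comparison with a regularized path leads to bounds of order $o(\alpha_n^2)$ on increments, as in Lions [10].

Closer to our question, Simonetto [13] bounds the residuals of time-varying averaged iterations, and bounds the distance to the solutions when the mappings are contractions. Atenas, Bauschke, Dao and Tam [2] treat fixed point sets that depend on a step size by inserting mappings that carry one set onto the next. Neither work gives necessary conditions for (1.3).

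We call the problem *stable* if $\Gamma_p\ne\emptyset$ for all $p\in\mathcal P$ and $\bar x$ is norm continuous on $\mathcal P$. A related hypothesis on cycles appears in [3]. One might expect $p_n\to p$ to suffice for stable problems. It does not, even for monotone step sizes and unique solutions.

To state the correct condition, we measure time by the sum of the $\alpha_n$, as in stochastic approximation [9]. Put $n_1=1$, and let $n_{k+1}$ be the least integer for which the *window* $J_k=\{n_k,\dots,n_{k+1}-1\}$ satisfies $\sum_{J_k}\alpha_n\ge1$. This sum is at most $2$. A real sequence is *slowly oscillating* if its oscillation on $J_k\cup J_{k+1}$ tends to zero. Every convergent sequence has this property.

For a real sequence $u$, a finite interval $I$ of integers and $s\in\{1,2\}$, put
$$E_s(u;I,K)=\min\sum_{n\in I}|u_n-u_n'|^s.$$
The minimum is over sequences $u'$ that are constant on each part of some partition of $I$ into at most $K$ intervals. With $r_n=\lambda_n/\mu_n$, our conditions are
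$$\lim_{K\to\infty}\ \limsup_{k\to\infty}E_2(\mu;J_k,K)=0,\tag{C1}$$
$$\sup_kE_1(r;J_k,K)<\infty\quad\text{for some }K.\tag{C2}$$

Suppose that $p_n$ stays in a compact subset of $\mathcal P$ and that $\mu_n,r_n$ oscillate slowly. We prove that $\|x_n-\bar x(p_n)\|\to0$ for all stable problems and all admissible choices of the remaining controls if and only if (C1) and (C2) hold. Most of the work lies in constructing a counterexample for each sequence that violates one of them.

Some of the tools have precedents. Keeping the residual in the basic estimate, which avoids conditions on the increments of $\delta_n$ and $\eta_i^{(n)}$, is a known device [11]. Lemma 2.2 is related to the comparison with shifted reference points in [12]. The counterexamples use the slow progress of alternating projections between nearly parallel lines, and they escape through new coordinates as in [7].

## 2. Preliminaries

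We write $s_+=\max\{s,0\}$. The first lemma lists known facts.

**Lemma 2.1.**

(a) ([5]) *For $x,y\in C$,*
$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2,$$
*and likewise for $B$. Hence $G_p$ is nonexpansive for $p\in\mathcal P$.*

(b) ([1]) *If $S$ is a $\kappa$-strict pseudo-contraction, then $F(S)$ is closed and convex, and $2\langle x-Sx,x-x^*\rangle\ge(1-\kappa)\|x-Sx\|^2$ for $x^*\in F(S)$. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x\in F(S)$.*

(c) ([4]) *An $L$-Lipschitz gradient of a convex function on a Hilbert space is $1/L$-inverse-strongly monotone.*

The next lemma shows that a change of scale in $p$ has only a second-order effect.

**Lemma 2.2.** *Let $p=(\lambda,\mu)$ and $p'=(\lambda',\mu')$ lie in $\mathcal P$, and put $c_0=\min\{1-\frac{\lambda}{2\alpha},1-\frac{\mu}{2\beta}\}$. Let $x^*\in\Omega_{p'}$ and $y^*=P_C(x^*-\mu'Bx^*)$. Then, for $x\in C$,*
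$$\begin{aligned}\|G_px-x^*\|^2\le{}&\|x-x^*\|^2-\frac{c_0}4\|x-G_px\|^2+\frac2{c_0}\Big(1-\frac\mu{\mu'}\Big)^2\|x^*-y^*\|^2\\&-2\mu\Big(\frac\lambda\mu-\frac{\lambda'}{\mu'}\Big)\langle Ay^*,G_px-x^*\rangle.\end{aligned}$$

*Proof.* Put $y=P_C(x-\mu Bx)$, $X=x-x^*$, $Y=y-y^*$ and $Z=G_px-x^*$. Also put $t=\mu/\mu'$, $g=(1-t)(x^*-y^*)$ and $\varepsilon=\lambda-t\lambda'$. Add (1.1) for each of the projections $y$ and $G_px$ to $t$ times the corresponding inequality for $y^*$ and $x^*$. This gives
$$\langle X-Y+g-\mu(Bx-Bx^*),Y\rangle\ge0,$$
$$\langle Y-Z-g-\lambda(Ay-Ay^*)-\varepsilon Ay^*,Z\rangle\ge0.$$
Inverse-strong monotonicity and Young's inequality give
$$-\langle Bx-Bx^*,Y\rangle\le\frac{\|X-Y\|^2}{4\beta},\qquad-\langle Ay-Ay^*,Z\rangle\le\frac{\|Y-Z\|^2}{4\alpha}.$$
Combining these inequalities, we obtain
$$\|Z\|^2\le\|X\|^2-c_0\big(\|X-Y\|^2+\|Y-Z\|^2\big)+2\langle g,Y-Z\rangle-2\varepsilon\langle Ay^*,Z\rangle.$$
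Now use $2\langle g,Y-Z\rangle\le\frac{c_0}2\|Y-Z\|^2+\frac2{c_0}\|g\|^2$ and $\|X-Z\|^2\le2\|X-Y\|^2+2\|Y-Z\|^2$. □

**Lemma 2.3.** *For a stable problem, $\langle A\bar y(p'),x^*-\bar x(p')\rangle=0$ whenever $p'\in\mathcal P$ and $x^*\in\Omega_{p'}$.*

*Proof.* Apply Lemma 2.2 with $\mu=\mu'$ and $x=\bar x(p)$. It gives
$$(\lambda-\lambda')\langle Ay^*,\bar x(p)-x^*\rangle\le0.$$
Letting $\lambda\to\lambda'$ from both sides, we get $\langle Ay^*,\bar x(p')-x^*\rangle=0$. Lemma 2.1(a), applied to the two fixed points $x^*$ and $\bar x(p')$, shows that $Ay^*=A\bar y(p')$. □

**Lemma 2.4.** *Suppose $\sup_kE_s(u;J_k,K)=\infty$ for every $K$. Then, for every $K$ and $M>0$, infinitely many windows contain $K$ disjoint intervals $I$ with $E_s(u;I,1)\ge M$.*

*Proof.* Starting from the left end of $J_k$, repeatedly cut off the shortest interval with $E_s(u;I,1)\ge M$. If fewer than $K$ intervals arise, detach the last index of each as a separate part. The resulting partition shows that $E_s(u;J_k,2K)\le KM$. This bound fails for infinitely many $k$. □

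The *right double* of $[q,q']$ is $[q,2q'-q]$, and its *left double* is $[2q-q',q']$.

**Lemma 2.5.** *For each $j$, every sufficiently long list of nondegenerate compact real intervals contains $j$ members that have a common point, or have pairwise disjoint right doubles, or have pairwise disjoint left doubles.*

*Proof.* By Ramsey's theorem, either $j$ members meet pairwise, and so share a point, or $4j^2$ members are pairwise disjoint. In the second case order them from left to right. By the monotone subsequence theorem [6], $2j$ of them have monotone lengths. Keep every other one, and double in the direction in which the lengths do not decrease. □

Both counterexamples use a ratchet: small pushes in opposite directions accumulate in one coordinate. Let $0<\omega\le\frac12$, and let $\mathcal A$ be a finite set. For $z=(\xi,\zeta)\in\mathbb R^{\mathcal A}\times\mathbb R$ and $a\in\mathcal A$, define
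$$g_a^+(z)=1-\frac{\xi_a}\omega-\zeta,\qquad g_a^-(z)=\frac{\xi_a}\omega-\zeta,\qquad v_a^\pm=-\nabla g_a^\pm.\tag{2.1}$$
Then $\|v_a^\pm\|^2\le2\omega^{-2}$, and $g_a^\pm\le1$ on $Z=[0,\omega]^{\mathcal A}\times[0,\infty)$.

**Lemma 2.6.** *Let $z_n\in Z$ for $n_k\le n\le n_{k+1}$, and suppose that*
$$z_{n+1}=(1-\varepsilon_n)z_n+\sum_{a,\pm}\theta_{a,n}^\pm v_a^\pm,\quad n\in J_k,\tag{2.2}$$
*where $\varepsilon_n,\theta_{a,n}^\pm\ge0$ and $\sum_{J_k}\varepsilon_n\le3$. Let $\phi_{a,n}^\pm\ge0$ satisfy $\theta_{a,n}^\pm\ge\phi_{a,n}^\pm$ whenever $g_a^\pm(z_n)\ge\frac18$. Let $0<c\le\frac12$, and suppose that $J_k$ contains $j$ disjoint intervals $I$ with*
$$\sum_a\min\Big\{\sum_{n\in I}\phi_{a,n}^+,\ \sum_{n\in I}\phi_{a,n}^-\Big\}\ge c\omega^2.$$
*Then $\bar\zeta:=\max_{n_k\le n\le n_{k+1}}\zeta_n\ge\min\{\frac18,\frac14(cj-3)\omega^2\}$.*

*Proof.* Put $\Theta_n=\sum_{a,\pm}\theta_{a,n}^\pm$. The last coordinate of (2.2) gives $\sum_{J_k}\Theta_n\le4\bar\zeta$. The other coordinates give
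$$\omega|\xi_{a,n+1}-\xi_{a,n}|\le\Theta_n+\omega^2\varepsilon_n.$$
Assume $\bar\zeta\le\frac18$. Then $g_a^+(z_n)<\frac18$ forces $\xi_{a,n}>\frac34\omega$, and $g_a^-(z_n)<\frac18$ forces $\xi_{a,n}<\frac14\omega$.

Consider one of the intervals $I$. If both events occur in $I$ for the same $a$, then $\sum_I(\Theta_n+\omega^2\varepsilon_n)\ge\omega^2/2$. Otherwise, for every $a$, one of $g_a^\pm$ stays at least $\frac18$ on $I$, and so $\sum_I\Theta_n\ge c\omega^2$. Summing over the intervals gives $cj\omega^2\le4\bar\zeta+3\omega^2$. □

## 3. Main Results

For given $\alpha_n,\beta_n,\gamma_n,p_n$, a *well-posed counterexample* is a problem in $H=\ell^2$, with $0\in C$, $N=1$, $S_1=I$ and $f=0$, such that:

- $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly monotone gradients of convex functions on $C$;
- $\Omega_p$ is a single point that depends continuously on $p\in\mathcal P$;
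- the sequence (1.3) with $x_1=0$ is not relatively compact.

Such a problem is stable, and $\{x_n\}$ has no strong limit. If $p_n$ stays in a compact subset of $\mathcal P$, then also $\|x_n-\bar x(p_n)\|\not\to0$.

**Theorem 3.1.** *Let $\{\alpha_n\}\subset[0,1]$ satisfy* (ii), *let $\{p_n\}$ lie in a compact subset of $\mathcal P$, and put $r_n=\lambda_n/\mu_n$.*

(a) *If $\mu_n$ and $r_n$ oscillate slowly and* (C1), (C2) *hold, then $\|x_n-\bar x(p_n)\|\to0$ for every stable problem, all admissible controls and every $x_1\in C$.*

(b) *If $\mu_n$ oscillates slowly and* (C1) *fails, there is a well-posed counterexample for every admissible choice of $\beta_n,\gamma_n$.*

(c) *If $r_n$ oscillates slowly and* (C2) *fails, there is a well-posed counterexample for some admissible choice of $\beta_n,\gamma_n$. If $r_n$ is also monotone, there is one for every such choice.*

*Proof of* (a). The letters $c,L$ denote positive constants independent of $n$ and $k$. All estimates are for large indices.

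**Step 1: Choose reference parameters.**

Let $Q_k$ consist of the pairs $(r\mu,\mu)$ with $r$ and $\mu$ in the convex hulls of the values of $r_n$ and $\mu_n$ on $J_k\cup J_{k+1}$. The diameters of these sets tend to zero, so they eventually lie in one compact subset of $\mathcal P$. Hence $d_k=\operatorname{diam}\bar x(Q_k)\to0$. Choose integers $K_k\to\infty$ with $K_kd_k\to0$.

On $J_k$, let $\mu'$ and $r'$ attain $E_2(\mu;J_k,K_k)$ and $E_1(r;J_k,K_k)$, with values in the convex hulls of the values approximated. Put $q_n=(r_n'\mu_n',\mu_n')$, $\bar x_n=\bar x(q_n)$, and
$$e_n=|r_n-r_n'|,\qquad s_n=(\mu_n-\mu_n')^2+\|\bar x_{n+1}-\bar x_n\|.$$
For $n\in J_k$, the points $p_n,q_n,q_{n+1}$ lie in $Q_k$, and $q_{n+1}\ne q_n$ at most $2K_k$ times. By (C1) and (C2),
$$|p_n-q_n|\to0,\qquad e_n\to0,\qquad\sum_{J_k}s_n\to0,\qquad\sum_{J_k}e_n\le L.\tag{3.1}$$

**Step 2: Derive a one-step estimate.**

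Put
$$D_n=\|x_n-\bar x_n\|^2,\qquad R_n=\|x_n-t_n\|^2+\sum_i\|t_n-S_it_n\|^2,$$
$$\ell_n=|\langle A\bar y(q_n),t_n-\bar x_n\rangle|,\qquad b_n=\langle f(\bar x_n)-\bar x_n,x_{n+1}-\bar x_n\rangle.$$
Lemma 2.2 gives
$$\|t_n-\bar x_n\|^2\le D_n-c\|x_n-t_n\|^2+Ls_n+Le_n\ell_n.$$
Lemma 2.1(b) gives, with $\theta=1$,
$$\|w_n-\bar x_n\|^2\le\|t_n-\bar x_n\|^2-\theta\Big[(1-\delta_n)(1-\kappa)\sum_i\eta_i^{(n)}\|t_n-S_it_n\|^2-\|t_n-w_n\|^2\Big].$$
The bracket is nonnegative by convexity, because $\delta_n\ge\kappa$. So the inequality holds for every $\theta\in(0,1]$.

The numbers $\tau_n=\gamma_n/(1-\alpha_n)$ stay away from $0$ and $1$. For $u_n=(1-\tau_n)x_n+\tau_nw_n$,
$$\|u_n-\bar x_n\|^2=(1-\tau_n)D_n+\tau_n\|w_n-\bar x_n\|^2-\tau_n(1-\tau_n)\|x_n-w_n\|^2.$$
Since $\|t_n-w_n\|^2\le2\|x_n-t_n\|^2+2\|x_n-w_n\|^2$, a small fixed $\theta$ yields
$$\|u_n-\bar x_n\|^2\le D_n-cR_n+Ls_n+Le_n\ell_n.$$
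Next, $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)u_n$ implies
$$\|x_{n+1}-\bar x_n\|^2\le\alpha_n\rho D_n+(1-\alpha_n)\|u_n-\bar x_n\|^2+2\alpha_nb_n.$$
As $G_{p_n}$ is nonexpansive and $G_{p_n}\bar x_n-\bar x_n$ is bounded, both $\|t_n-\bar x_n\|$ and $\|x_{n+1}-\bar x_n\|$ are at most $\sqrt{D_n}+L$. Therefore
$$D_{n+1}\le(1-(1-\rho)\alpha_n)D_n-cR_n+2\alpha_nb_n+Le_n\ell_n+Ls_n(1+\sqrt{D_n}).\tag{3.2}$$

**Step 3: Show that the iterates are bounded.**

We have $|b_n|+\ell_n\le L(1+\sqrt{D_n})$. Let $D_k^*=\max_{n_k\le n\le n_{k+1}}D_n$. By (3.1) and (3.2),
$$D_k^*\le D_{n_k}+L\big(1+\sqrt{D_k^*}\big),\qquad D_{n_{k+1}}\le e^{-(1-\rho)}D_{n_k}+L\big(1+\sqrt{D_k^*}\big).$$
The first inequality gives $D_k^*\le2D_{n_k}+L$. The second then shows that $\{D_{n_k}\}$ is bounded. Hence $\{x_n\}$, $\{b_n\}$ and $\{\ell_n\}$ are bounded.

**Step 4: For each $\varepsilon>0$, find $\vartheta>0$ such that $b_n,\ell_n\le\varepsilon$ whenever $n$ is large and $R_n\le\vartheta$.**

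If there were no such $\vartheta$, then along a subsequence
$$R_n\to0,\qquad\max\{b_n,\ell_n\}>\varepsilon,\qquad p_n\to p,\qquad x_n\rightharpoonup x^*.$$
Along it, $q_n\to p$, and $t_n-x_n$, $x_{n+1}-x_n$ and $G_px_n-t_n$ all tend to zero. Lemma 2.1(b), applied to $G_p$ and to each $S_i$, gives $x^*\in\Gamma_p$. Thus
$$b_n\to\langle f(\bar x(p))-\bar x(p),x^*-\bar x(p)\rangle\le0$$
by (1.1), and $\ell_n\to0$ by Lemma 2.3. This is a contradiction.

**Step 5: Conclude.**

If $n$ is large and $R_n>\vartheta$, then $2\alpha_nb_n+Le_n\ell_n\le cR_n$. Together with Step 4, this turns (3.2) into
$$D_{n+1}\le(1-(1-\rho)\alpha_n)D_n+L\varepsilon(\alpha_n+e_n)+Ls_n,$$
with $L$ independent of $\varepsilon$. Hence $D_{n_{k+1}}\le e^{-(1-\rho)}D_{n_k}+L\varepsilon$ and $D_k^*\le D_{n_k}+L\varepsilon$ for large $k$. Since $\varepsilon$ is arbitrary, $D_n\to0$. Finally, $\|\bar x_n-\bar x(p_n)\|\le d_k$ on $J_k$. □

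*Proof of* (b). For a function $T\ge0$ on $\mathbb R$ that is $C^1$ and piecewise $C^2$, put
$$[T]=|T''|+T'^2/T,$$
with $0/0=0$ and right derivatives at break points. If $T''$ is bounded, so is $[T]$, because $T'^2\le2T\sup|T''|$. Replacing $T$ by $\varrho^2T((\cdot-q)/\varrho)$, with $\varrho\ne0$, does not change $\sup[T]$.

Put $\omega_l=2^{-l}$ for $l\ge1$. We first find constants $L\ge2$ and $\varepsilon>0$, indices $k_1<k_2<\cdots$, and finite families of such functions $T_a^\pm$, $a\in\mathcal A_l$, with three properties.

(T1) $T_a^+T_a^-=0$, and at each point at most three of the $T_a^+$, $a\in\mathcal A_l$, are nonzero.

(T2) Everywhere, $\sum_{a\in\mathcal A_l,\pm}T_a^\pm\le\omega_l^2$ and $\sum_l\sum_{a\in\mathcal A_l,\pm}[T_a^\pm]\le L$.

(T3) The window $J_{k_l}$ contains at least $\varepsilon\omega_l^{-2}-1$ disjoint intervals $I$ with
$$W(I):=\sum_{a\in\mathcal A_l}\min\Big\{\sum_{n\in I}T_a^+(\mu_n),\ \sum_{n\in I}T_a^-(\mu_n)\Big\}\ge\omega_l^2.$$

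Below, $D$ denotes the oscillation of $\mu_n$ on the window in use. It is as small as we wish for late windows.

**Step 1: Construct the functions when $\sup_kE_2(\mu;J_k,K)=\infty$ for every $K$.**

Fix a function $\varphi\ge0$ of the above kind, with bounded $\varphi''$ and support in $[0,2]$, such that $\varphi(t)=t^2$ on $[0,\frac32]$. For $q\ne q'$ put
$$T_{q,q'}(m)=(q'-q)^2\varphi\Big(\frac{m-q}{q'-q}\Big).$$

Given $l$, use Lemma 2.4 to choose a late window with many disjoint intervals $I$ satisfying $E_2(\mu;I,1)\ge11$. For each of them define $q^\pm$ by
$$\sum_I(\mu_n-q^+)_+^2=1=\sum_I(q^--\mu_n)_+^2.$$
Then $\min_I\mu_n<q^-<q^+<\max_I\mu_n$, since $q^+\le q^-$ would give $E_2(\mu;I,1)\le2$. Apply Lemma 2.5 to select $2\omega_l^{-2}$ of the intervals $[q^-,q^+]$. We take $\mathcal A_l$ to be a singleton.

If the selected intervals share a point $q$, put $T^\pm=\omega_l^2T_{q,q\pm D}$. Each selected $I$ then has $W(I)\ge\omega_l^2$.

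Suppose instead that their right doubles are disjoint. We have
$$T_{q^-,q^+}(m)\ge(m-q^-)_+^2-9(m-q^+)_+^2,$$
so $\sum_IT_{q^-,q^+}(\mu_n)\ge11-1-9=1$. Number the selected intervals $I$ in time order. Let $T^+$ be $\omega_l^2$ times the sum of these functions over the even-numbered intervals, and define $T^-$ from the odd-numbered ones. The smallest interval containing $I_{2i-1}\cup I_{2i}$ has $W\ge\omega_l^2$. For disjoint left doubles, use $T_{q^+,q^-}$.

In each case $T^++T^-\le\omega_l^2D^2\max\varphi$ and $[T^\pm]\le\omega_l^2\sup[\varphi]$. So (T1)–(T3) hold for late windows, with $\varepsilon=1$.

**Step 2: Construct the functions when $L_0=\sup_kE_2(\mu;J_k,K_0)$ is finite for some $K_0$.**

Since (C1) fails, there is $\varepsilon_1>0$ such that, for every $K$, infinitely many windows have $E_2(\mu;J_k,KK_0)>K_0\varepsilon_1$. In such a window, take an optimal partition into at most $K_0$ parts. One part $J'$, on which $\mu_n$ has mean $q$, satisfies
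$$\sum_{J'}(\mu_n-q)^2\le L_0,\qquad E_2(\mu;J',K)>\varepsilon_1.\tag{3.3}$$
Choose such pairs $(J',q)$ for $K=1,2,\dots$ in successively later windows. Pass to a subsequence along which $q\to\mu^*$.

Fix $\sigma>1$ with $\sigma^2\le2$ and $(\sigma^2-1)^2L_0\le\varepsilon_1/2$. Fix smooth functions $\varphi^\pm:\mathbb R\to[0,1]$ with $\varphi^+\varphi^-=0$, such that $\varphi^+=1$ near $[1,\sigma]$ and $\varphi^-=1$ near the complement of $(\sigma^{-1},\sigma^2)$.

For a pair $(J',q)$, divide $\mathbb R\setminus\{q\}$ into the cells
$$a=\{m:\varrho_a\le s_a(m-q)<\sigma\varrho_a\},\qquad s_a=\pm1,\quad\varrho_a\in\{\varrho\sigma^i:i\in\mathbb Z\}.$$
Here $\varrho=|\mu^*-q|$, or $\varrho=1$ if $q=\mu^*$. For the finitely many cells containing some $\mu_n$ with $n\in J'$, put
$$T_a^\pm(m)=\varrho_a^2\,\varphi^\pm\big(s_a(m-q)/\varrho_a\big).$$
These functions satisfy (T1), and their sum is at most $2D^2/(1-\sigma^{-2})$. The sum of the $[T_a^\pm]$ is at most $3\sup[\varphi^+]+3\sup[\varphi^-]$. It vanishes outside $[q-2D,q+2D]$ and, by the choice of $\varrho$, on a neighborhood of $\mu^*$.

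At stage $l$, take a pair so far along the subsequence that $K\ge\omega_l^{-2}$, the first bound in (T2) holds, and all functions of earlier stages are constant near $[q-2D,q+2D]$. The second bound in (T2) follows.

To prove (T3), we claim that every interval $I\subset J'$ satisfies
$$E_2(\mu;I,1)\le(\sigma^2-1)^2\sum_I(\mu_n-q)^2+4W(I).\tag{3.4}$$
Let $N_a$ count the $n\in I$ with $\mu_n\in a$. Let $N_a'$ count those with $\mu_n$ outside $a$ and its two neighbors. Then $W(I)\ge\sum_a\varrho_a^2\min\{N_a,N_a'\}$.

If $N_a\le N_a'$ for all $a$, then $\sum_I(\mu_n-q)^2\le2W(I)$, and (3.4) follows. Otherwise fix $a$ with $N_a>N_a'$, and approximate by $q'=q+s_a\varrho_a$. In $a$ and its neighbors, $|\mu_n-q'|\le(\sigma^2-1)|\mu_n-q|$. Every other cell $b$ has $N_b\le N_a'<N_a\le N_b'$. Hence the remaining indices contribute at most
$$2\sigma^2\sum_b\varrho_b^2N_b+2\varrho_a^2N_a'\le4W(I).$$
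This proves (3.4).

Cut $J'$ from the left into shortest intervals with $W\ge\omega_l^2$, obtaining $j$ of them and a remainder. One index raises $W$ by at most $\omega_l^2$, so each part has $W\le2\omega_l^2$. By (3.4),
$$E_2(\mu;J',j+1)\le\varepsilon_1/2+8(j+1)\omega_l^2.$$
By (3.3), either $j+1>K\ge\omega_l^{-2}$ or $(j+1)\omega_l^2>\varepsilon_1/16$. Thus (T3) holds with $\varepsilon=\min\{1,\varepsilon_1/16\}$.

**Step 3: Define the operators.**

Let $H$ be the Hilbert sum of $\mathbb R$ and the spaces $\mathbb R^{\mathcal A_l}\times\mathbb R$. Write its points as $(m,z_1,z_2,\dots)$, and put $e=(1,0,0,\dots)$. Use (2.1) with $\omega=\omega_l$ in block $l$, and let
$$C=\{m\ge0,\ z_l\in Z_l\text{ for all }l\}.$$
Put $\nu_l=1/|J_{k_l}|$, $c=1/((2L+1)\alpha)$ and $\Lambda=c\sqrt L+\sup_n\mu_n/\lambda_n$. On $C$ define
$$\psi_l=\frac12\sum_{a\in\mathcal A_l,\pm}T_a^\pm(m)\,\big(g_a^\pm(z_l)\big)_+^2,$$
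$$\Psi=\Lambda m+c\Big\{\frac{L+1}2m^2+\sum_l\Big(\psi_l+\frac{\nu_l}2\|z_l\|^2\Big)\Big\}.$$
By (T2) and the Cauchy–Schwarz inequality, $\sum_{a\in\mathcal A_l,\pm}|(T_a^\pm)'|\le\sqrt L\,\omega_l$. Hence $\sum\psi_l$ and $\sum\nabla\psi_l$ converge uniformly on $C$, and $\partial_m\Psi\ge\Lambda-c\sqrt L$. Set $A=\nabla\Psi$ and $B\equiv-e$.

Where $0<g\le1$, the second derivative of $\frac12Tg^2$ in a direction $(\dot m,\dot z)$ is
$$\tfrac12T''g^2\dot m^2+2T'g\,\dot g\,\dot m+T\dot g^2.$$
It lies between $-[T]\dot m^2$ and $[T]\dot m^2+2T\dot g^2$. Suppose that only finitely many $\psi_l$ are retained. By (T2), the second derivative of the expression in braces then lies between
$$\dot m^2+\sum_l\nu_l\|\dot z_l\|^2\qquad\text{and}\qquad(2L+1)\dot m^2+5\sum_l\|\dot z_l\|^2.$$
Integrating piecewise along a segment gives $Ax-Ay=M(x-y)$ for the truncated operator, with $M$ self-adjoint and $0\le M\le1/\alpha$. Thus $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. Passing to the limit, $A$ is $\alpha$-inverse-strongly monotone and $\Psi$ is strictly convex on $C$.

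**Step 4: Show that the problem is well posed.**

A point $x$ belongs to $\Omega_p$ exactly when it minimizes $\lambda\Psi(x+\mu e)-\mu\langle e,x\rangle$ over $C$. There is at most one such point.

For each $m$, the nonnegative function $\psi_l(m,\cdot)$ vanishes at the point with $\zeta=0$, $\xi_a=\omega_l$ when $T_a^+(m)>0$, and $\xi_a=0$ otherwise. By (T1), this point has norm at most $2\omega_l$. So the minimization can be restricted to $\|z_l\|\le2\omega_l$ for all $l$. The quadratic term bounds $m$ locally uniformly in $p$. The restricted set is compact and the objective is jointly continuous. Hence the minimizer exists and is continuous in $p$.

**Step 5: Follow the iterates.**

If the first coordinate of $x_n$ is zero, that of $y_n$ is $\mu_n$, and that of $y_n-\lambda_nAy_n$ is nonpositive by the choice of $\Lambda$. So the first coordinate of $x_n$ is always zero.

Let $z_n$ now denote block $l$ of $x_n$. The same block of $y_n-\lambda_nAy_n$ lies in $Z_l$. Indeed, $c\lambda_n\le\frac25$, its last coordinate is nonnegative, and its coordinate $a$ lies between $(1-2c\lambda_n)\xi_{a,n}$ and $\xi_{a,n}+c\lambda_n(\omega_l-\xi_{a,n})$. Therefore (2.2) holds with
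$$\varepsilon_n=\alpha_n+c\gamma_n\lambda_n\nu_l,\qquad\theta_{a,n}^\pm=c\gamma_n\lambda_nT_a^\pm(\mu_n)\big(g_a^\pm(z_n)\big)_+.$$
Choose $c_1\in(0,\frac12]$ with $8c_1\le c\gamma_n\lambda_n$ for large $n$. For large $l$, apply Lemma 2.6 on $J_{k_l}$ with $\phi_{a,n}^\pm=c_1T_a^\pm(\mu_n)$. By (T3), block $l$ of some iterate has norm at least $\min\{\frac18,\frac18c_1\varepsilon\}$. Since this holds for all large $l$, the sequence $\{x_n\}$ is not relatively compact. □

*Proof of* (c). Put $h_n=\gamma_n\mu_n$. For an interval $I$ of indices and $q\in\mathbb R$, define
$$U_I^\pm(q)=\max_{I'}\ \pm\sum_{n\in I'}h_n(r_n-q),$$
where $I'$ runs over the nonempty subintervals of $I$. In late windows $h_n>0$, so $U_I^+$ is a decreasing and $U_I^-$ an increasing homeomorphism of $\mathbb R$. Call $I$ *$M$-wide* if $U_I^+(q)\ge M$ and $U_I^-(q)\ge M$ for some $q$.

**Step 1: Arrange that, for all $K$ and $M$, infinitely many windows contain $K$ disjoint $M$-wide intervals.**

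By Lemma 2.4, choose successively later windows, the $K$th containing $K$ disjoint intervals with $E_1(r;I,1)\ge K$.

Suppose $r_n$ is monotone, and let $q$ be its mean on $I$ with weights $h_n$. The positive and negative terms $h_n(r_n-q)$ occupy two subintervals, and their sums have equal size. Hence $U_I^\pm(q)\ge\frac K2\min_Ih_n$. This proves the assertion for every admissible $\gamma_n$.

In general, let $q$ be the mean with weights $\mu_n$, and put $X_n=\mu_n(r_n-q)$. We may assume $|X_n|\le1$ and $\alpha_n\le\frac18$ on the chosen windows. Split $I$ into two intervals, on each of which
$$\sum|X_n|\ge\tfrac K2\inf_n\mu_n-1.$$
Since $\sum_IX_n=0$, we can name them $I^\pm$ so that $\pm\sum_{I^\pm}X_n\ge0$. Set $\gamma_n=\frac12\pm\frac14\operatorname{sgn}X_n$ on $I^\pm$. Then
$$\pm\sum_{I^\pm}\gamma_nX_n\ge\tfrac14\sum_{I^\pm}|X_n|,$$
which tends to infinity with $K$. At all other indices put $\gamma_n=(1-\alpha_n)/2$. With $\beta_n=1-\alpha_n-\gamma_n$, these controls are admissible.

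**Step 2: Build a three-dimensional block.**

Fix $\omega=2^{-l}$ and $Y\ge0$, and put
$$j=4\omega^{-2},\qquad Y'=2Y+3,\qquad c=\frac\omega{6jY'},\qquad L_0=4+\beta\sup_nr_n,$$
$$M=M(\omega,Y)=\frac{4+3L_0}c+\frac{\omega^2}{c^2}>Y.$$
Say that $I$ *loads* a real interval $(q,q')$ with midpoint $b$ if either
$$U_I^+(q)\ge M\ \text{ and }\ U_I^+(b)\le Y,\qquad\text{or}\qquad U_I^-(q')\ge M\ \text{ and }\ U_I^-(b)\le Y.\tag{3.5}$$
A *configuration* in a window $J_k$ consists of:

- at most $2j$ disjoint open intervals, called cells, each marked $+$ or $-$ and contained in $[r_{n_k}-\frac1{16\beta},r_{n_k}+\frac1{16\beta}]$;
- disjoint intervals $I_1,\dots,I_{2j}\subset J_k$, in time order, such that $I_i$ loads a cell with the sign of $(-1)^i$.

Assume that a configuration is given.Use (2.1) with a singleton $\mathcal A$, and let $\Delta\subset Z$ be the triangle $\{\zeta\ge0,\ g^+\ge0,\ g^-\ge0\}$. Since $\langle v^+,v^-\rangle\le0$,
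$$P_\Delta(z+tv^\pm)=z+\min\{t,\,g^\pm(z)/\|v^\pm\|^2\}\,v^\pm,\qquad z\in\Delta,\ t\ge0.\tag{3.6}$$

List the endpoints and midpoints of the cells as $b_0<\dots<b_\iota$, so that $\iota<6j$. Let $d^\pm$ be the distance to the complement of the union of the cells marked $\pm$. Its slope on $[b_{i-1},b_i]$ is some $\sigma_i^\pm\in\{-1,0,1\}$, and $\sigma_i^+\sigma_i^-=0$. Thus the affine function $s_i=\sigma_i^+g^++\sigma_i^-g^-$ satisfies $|s_i|\le1$ on $\Delta$.

Let $\chi(t)=\int_0^t\min\{s_+,1\}\,ds$, and define on $\mathbb R\times\mathbb R^2$
$$\Psi(m,z)=b_0m+\frac{\operatorname{dist}(m,[0,\omega])^2}{8\beta c}+c\sum_{i=1}^{\iota}(b_i-b_{i-1})\,\chi\Big(\frac mc-iY'+s_i(z)\Big).$$
This function is convex. With $e=(1,0,0)$ and $\nu=1/(4\alpha|J_k|)$, take
$$C=\mathbb R\times\Delta,\qquad B=c\nabla\Psi,\qquad Ax=\nu x-ce.$$
The Lipschitz constant of $B$ is at most $\frac1{4\beta}+2(b_\iota-b_0)\le\frac1{2\beta}$. By Lemma 2.1(c), $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly monotone.

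Write $\bar r=\partial_m\Psi$. For $z\in\Delta$, the $i$th factor $\chi'$ equals $0$ when $m/c\le iY'-1$ and equals $1$ when $m/c\ge iY'+2$. These transitions occur one after another inside $0\le m\le\omega$. Hence $(b_i-b_{i-1})\chi'=\min\{(\bar r-b_{i-1})_+,\,b_i-b_{i-1}\}$, and summation gives
$$B(m,z)=\Big(c\bar r,\ -c^2\big(d^+(\bar r)v^++d^-(\bar r)v^-\big)\Big),\qquad z\in\Delta.\tag{3.7}$$
Moreover, for $0<i<\iota$ and $\bar m_i=c(iY'+2+Y)$,
$$\bar r(m,z)=b_i\qquad\text{if }|m-\bar m_i|\le cY\text{ and }z\in\Delta.\tag{3.8}$$

**Step 3: Show that the block has a small unique solution for each $p$.**

Since $0\in\Delta$ and $\lambda\nu\le\frac12$,
$$G_px=(1-\lambda\nu)P_C(x-\mu Bx)+\lambda ce.\tag{3.9}$$
This is a contraction, so its fixed point is unique and continuous in $p$.

Put $r=\lambda/\mu$. Let $z^0=(\omega,0)$ if $d^+(r)>0$, and $z^0=0$ otherwise. There is $m^0$ with $\bar r(m^0,z^0)=r$ and $|m^0|\le\omega+4\beta c|r-b_0|$. For $x^0=(m^0,z^0)$, formulas (3.6) and (3.7) give
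$$P_C(x^0-\mu Bx^0)=x^0-\lambda ce.$$
By (3.9), the fixed point is within $\|x^0-\lambda ce\|$ of $x^0$. Its norm is therefore at most
$$L_1(1+\lambda/\mu)\,\omega,\tag{3.10}$$
where $L_1$ depends only on $\alpha$, $\beta$ and $\sup_nr_n$.

**Step 4: Show that some iterate in the block has norm at least $\frac18$.**

Write $x_n=(m_n,z_n)$, $\bar r_n=\bar r(x_n)$ and $\varepsilon_n=\alpha_n+\gamma_n\lambda_n\nu$. We may assume that $|m_n|\le1$ for $n_k\le n\le n_{k+1}$. By (3.9),
$$m_{n+1}=m_n+ch_n(r_n-\bar r_n)+\pi_n,\qquad\pi_n=-\varepsilon_nm_n+\lambda_n\nu h_nc\bar r_n.\tag{3.11}$$
Since $\bar r(0,z_n)=b_0$, we have $c|\bar r_n|\le\sup_nr_n+1/\beta$ on $J_k$. Hence $\sum_{J_k}|\pi_n|\le L_0$.

By (3.6), (3.7) and (3.9), the points $z_n$ satisfy (2.2) with
$$\theta_n^\pm=\gamma_n(1-\lambda_n\nu)\min\big\{\mu_nc^2d^\pm(\bar r_n),\ g^\pm(z_n)/\|v^\pm\|^2\big\}.$$
The first entry of the minimum is at most $c^2/8\le1/(8\|v^\pm\|^2)$. So in Lemma 2.6 we may take $\phi_n^\pm=\frac12c^2h_nd^\pm(\bar r_n)$.

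Let $I$ load a cell $(q,q')$ with midpoint $b=b_i$, and assume the first alternative in (3.5). Shrinking $I$, we may suppose that $\sum_Ih_n(r_n-q)\ge M$. Summing (3.11) gives
$$c\sum_Ih_n(\bar r_n-q)\ge cM-2-L_0.\tag{3.12}$$

Let $u_n=0$ at the first index of $I$, and put $u_{n+1}=(u_n+h_n(r_n-b))_+$ for $n\in I$. Each $u_n$ is zero or a sum over a subinterval of $I$, so $0\le u_n\le Y$. By (3.11), the numbers $X_n=m_n-\bar m_i-cu_n$ satisfy
$$X_{n+1}\le X_n-ch_n(\bar r_n-b)+\pi_n.$$
The function $m\mapsto ch_n\bar r(m,z_n)$ is nondecreasing and $1$-Lipschitz. By (3.8), the number $ch_n(\bar r_n-b)$ therefore lies between $0$ and $X_n$. Hence
$$(X_{n+1})_+\le(X_n)_+-ch_n(\bar r_n-b)_++|\pi_n|,$$
and so
$$c\sum_Ih_n(\bar r_n-b)_+\le1+L_0.\tag{3.13}$$

For the sign of this cell, $d^\pm(s)\ge s-q-2(s-b)_+$ for all real $s$. By (3.12) and (3.13),
$$\sum_I\phi_n^\pm\ge\frac c2(cM-4-3L_0)=\frac{\omega^2}2.$$
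The second alternative in (3.5) gives the same bound on reversing the signs of $m_n-\bar m_i$, $r_n-b$ and $\bar r_n-b$. The only change is that the initial value $(X_n)_+\le1$ becomes $(X_n)_+\le1+\omega$. To cover both alternatives with the stated constants, note that we may assume $|m_n|\le\frac18$ on $[n_k,n_{k+1}]$, since otherwise this step is already proved. Then $|m_n-\bar m_i|\le1$ in both cases.

Apply Lemma 2.6, with constant $\frac12$, to the $j$ smallest intervals containing the sets $I_{2i-1}\cup I_{2i}$. Since $\frac14(\frac j2-3)\omega^2\ge\frac18$, some $\zeta_n$ is at least $\frac18$.

**Step 5: Find the configurations and assemble the blocks.**

Given $l$, put $M_1=M(\omega,0)$ and $M_2=M(\omega,M_1)>M_1$. By Step 1, choose a late window containing many disjoint $M_2$-wide intervals $I$, such that the oscillation $D$ of $r_n$ on it satisfies $3D\le1/(16\beta)$.

For each $I$, define $q^\pm$ by $U_I^\pm(q^\pm)=M_1$. Then
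$$\min_Ir_n<q^-<q^+<\max_Ir_n,\qquad U_I^+(q^-)\ge M_2,\qquad U_I^-(q^+)\ge M_2.$$
Select $2j$ of the intervals $[q^-,q^+]$ by Lemma 2.5.

If they share a point $q$, use the cells $(q,q+2D)$ and $(q-2D,q)$ with opposite signs. For $Y=0$, every selected $I$ loads both cells.

If their right or left doubles are disjoint, use the interiors of these doubles as cells, with signs alternating in time order. For $Y=M_1$, every selected $I$ loads its own cell.

In either case we have a configuration, and hence a block for each $l$.

Let $H$ be the Hilbert sum of these blocks, and define $C$, $A$ and $B$ blockwise. The values of the block operators at $0$ are $O(2^{-l})$, and their Lipschitz constants are uniformly bounded. So $A$ and $B$ are gradients of convex functions on $H$, with the required inverse-strong monotonicity.

By Step 3 and (3.10), $\Omega_p$ is a single point that is continuous in $p$. The iteration acts on each block separately. By Step 4, every block of $\{x_n\}$ reaches norm $\frac18$ at some time, so $\{x_n\}$ is not relatively compact. □

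Three corollaries follow. The first determines which convergent step sizes preserve the conclusion of [16] on stable problems.

**Corollary 3.2.** *Let $\{\alpha_n\}\subset[0,1]$ satisfy* (ii), *and let $p_n\in\mathcal P$ converge to $p\in\mathcal P$. Then $x_n\to\bar x(p)$ for all stable problems, all starting points and all admissible choices of the remaining controls if and only if* (C1) *and* (C2) *hold.*

*Proof.* Convergent sequences oscillate slowly, so Theorem 3.1 applies. □

**Corollary 3.3.** *Let $\{\alpha_n\}\subset(0,1]$ satisfy* (ii), *with $\max_{J_k}\alpha_n/\min_{J_k}\alpha_n$ bounded in $k$. Fix admissible $\beta_n,\gamma_n$, and let $\{p_n\}$ lie in a compact subset of $\mathcal P$.*

(a) *If*
$$|\mu_{n+1}-\mu_n|=O(\alpha_n^{3/2})\qquad\text{and}\qquad|r_{n+1}-r_n|=O(\alpha_n^2),$$
*then $\|x_n-\bar x(p_n)\|\to0$ for every stable problem and all admissible $\delta_n,\eta_i^{(n)}$.*

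(b) *There is a well-posed counterexample if $\mu_n$ is monotone and $|\mu_{n+1}-\mu_n|/\alpha_n^{3/2}\to\infty$. There is also one if $r_n$ is monotone and $|r_{n+1}-r_n|/\alpha_n^2\to\infty$.*

*Proof.* On $J_k$, the numbers $\alpha_n$ are comparable to $1/|J_k|$, and $|J_k|\to\infty$.

In (a), the increments of both sequences have sums over $J_k$ that tend to zero in absolute value, so both oscillate slowly. Dividing $J_k$ into $K$ nearly equal intervals gives $E_2(\mu;J_k,K)\le LK^{-2}$. Also $E_1(r;J_k,1)\le L$. Apply Theorem 3.1(a).

For (b), let $u$ be monotone, with increments of size at least $v$ on $J_k$. Any partition into at most $K$ intervals has a part of length at least $|J_k|/K$. If this number is at least $2$, pairing the two halves of that part gives
$$E_s(u;J_k,K)\ge c\,v^s(|J_k|/K)^{s+1},\tag{3.14}$$
with an absolute constant $c>0$. Hence (C1), respectively (C2), fails. Bounded monotone sequences oscillate slowly, so Theorem 3.1(b), respectively (c), applies. □

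**Corollary 3.4.** *Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and fix admissible $\beta_n,\gamma_n$. Suppose that $p=(\lambda,\mu)$ and all $p_n$ lie in $\mathcal P$, and that*
$$\mu_n=\mu+c_1n^{-s},\qquad\frac{\lambda_n}{\mu_n}=\frac\lambda\mu+c_2n^{-t},$$
*where $s,t>0$ and $c_1c_2\ne0$. Then* (1.3) *converges strongly to $\bar x(p)$ for every stable problem, every starting point and all admissible $\delta_n,\eta_i^{(n)}$ if and only if*
$$s\ge\tfrac32a-1\qquad\text{and}\qquad t\ge2a-1.$$

*Proof.* The ratios $n_{k+1}/n_k$ are bounded, so Corollary 3.3 applies. Both sequences are monotone, with increments comparable to $n^{-s-1}$ and $n^{-t-1}$. □

**Remark 3.5.** Bounded variation of the step sizes is insufficient for every $\{\alpha_n\}$ satisfying (ii). Choose a subsequence of windows with $\sum_l|J_{k_l}|^{-1/4}$ small. Let $\mu_n$ decrease linearly by $|J_{k_l}|^{-1/4}$ across each of them and stay constant elsewhere, and keep $\lambda_n/\mu_n$ fixed. Both step sizes are monotone and convergent. By (3.14), condition (C1) fails, so there is a well-posed counterexample.

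**Remark 3.6.** For a nonmonotone ratio, the proof of Theorem 3.1(c) chooses $\beta_n$, as the hypotheses of [16] permit. We do not claim that (C2) is necessary in that case for a prescribed $\{\beta_n\}$. We also make no claim of necessity in finite-dimensional spaces.
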